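# Rigidity of ϕ-nonexpansive mappings for typical norms on separable reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the class of ϕ-nonexpansive mappings must be. For a residual set of equivalent norms on a separable reflexive Banach space of dimension at least two, every ϕ-Hölder mapping from the unit sphere into the space is constant or a scalar multiple of the identity. For these norms we list all ϕ-nonexpansive mappings defined on the whole space or on a ball centred at the origin, together with their fixed point sets. On a separable Hilbert space, the Lipschitz form of this rigidity holds for some equivalent norms whose moduli of convexity and smoothness are quadratic up to an arbitrarily slowly growing factor. It fails whenever one of the two moduli is quadratic.

*MSC:* 47H09, 46B03, 46B20

*Keywords:* ϕ-nonexpansive mapping; Generalized projection; Equilibrium problem; Baire category; Renorming

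## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space of dimension at least two, with dual $E^*$ and unit sphere $S$. For $x\ne0$ we write $\hat x=x/\|x\|$. Put
$$\Delta(x,y)=\frac{\|x\|^2+\|y\|^2}{2}-\Big\|\frac{x+y}{2}\Big\|^2 .$$
The norm is *locally uniformly convex* if $\Delta(x_n,x)\to0$ implies $x_n\to x$. Such a norm is strictly convex and has the Kadec–Klee property. The norm is *2-uniformly convex* if $\Delta(x,y)\ge c\|x-y\|^2$ for some $c>0$ and all $x,y$. It is *2-uniformly smooth* if the reverse inequality holds for some $c$. These conditions say that the corresponding modulus is of power type 2; see [1].

When $E$ is smooth, let $J$ be its normalized duality mapping and consider Alber's functional [2]
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For $x,y\in E$, $q=(x+y)/2$, $u,v\in S$ and $r,s\in\mathbb R$, we have
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,\tag{1.1}$$
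$$\phi(ru,sv)=(r-s)^2+rs\,\phi(u,v),\tag{1.2}$$
$$\phi(x,q)+\phi(y,q)=2\Delta(x,y)\le\phi(x,y).\tag{1.3}$$
The inequality in (1.3) is a restatement of $\phi(q,y)\ge0$.

Let $T:C\to E$, where $C\subset E$, and let $F(T)$ be its fixed point set. As in [3,4], $T$ is *ϕ-nonexpansive* if
$$\phi(Tx,Ty)\le\phi(x,y),\qquad \forall x,y\in C,$$
and *quasi-ϕ-nonexpansive* if $F(T)\neq\emptyset$ and this inequality holds for $x\in F(T)$ and $y\in C$.

Suppose now that $E$ is reflexive, smooth and strictly convex, and that $C$ is nonempty, closed and convex. The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. By a *bifunction* we mean a function $f:C\times C\to\mathbb R$ which vanishes on the diagonal, satisfies $f(x,y)+f(y,x)\le0$, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Put $EP(f)=\{p\in C:f(p,\cdot)\ge0\}$. For $r>0$, the resolvent $S_rx$ is the point $z\in C$ such that
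$$f(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0,\qquad\forall y\in C.$$

Qin, Cho and Kang [4] proved the following result.

**Theorem QCK.** *Let $E$ be uniformly smooth and strictly convex with the Kadec–Klee property. Let $T_1,\dots,T_m$ be quasi-ϕ-nonexpansive self-mappings of $C$ with closed graphs, and suppose that $\mathcal F=\bigcap_iF(T_i)\cap EP(f)\ne\emptyset$. Starting from $x_0\in E$ and $C_1=C$, put*
$$x_n=\Pi_{C_n}x_0,\quad u_n=S_{r_n}J^{-1}\Big(\alpha_{n,0}Jx_n+\sum_{i=1}^m\alpha_{n,i}JT_ix_n\Big),\quad C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\}.$$
*If $\inf r_n>0$, the weights are positive with sum one, and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le m$, then $x_n\to\Pi_{\mathcal F}x_0$.*

The ϕ-nonexpansive mappings are defined in [4] but not studied there. They belong to the class of generalized nonspreading mappings, for which Kocourek, Takahashi and Yao [5] obtained fixed point, ergodic and weak convergence theorems. Such results do not say which mappings are ϕ-nonexpansive.

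In a Hilbert space these are the nonexpansive mappings. In an arbitrary smooth space, with $C=E$ or $C$ a closed ball centred at $0$, one always has the following examples (see Theorem 2.4):
$$Tx=\rho(\|x\|)\hat x+\gamma(\|x\|).\tag{1.4}$$
Here $\rho$ is real-valued, $\gamma$ is $E$-valued, the first term is read as $0$ at $x=0$, and
$$\rho(0)=0,\quad\rho(r)\gamma(r)=0,\quad|\rho(r)-\rho(s)|\le|r-s|,\quad\phi(\gamma(r),\gamma(s))\le(r-s)^2.\tag{1.5}$$
Such a mapping either rescales a sphere centred at $0$ or collapses it to a point.

**Question 1.1.** Must a space satisfying the assumptions of Theorem QCK carry any ϕ-nonexpansive self-mapping other than (1.4)?

We show that the answer is negative. Indeed, it is negative for a typical equivalent norm on each separable uniformly smooth space. The following notion is the basis of the proof.

**Definition 1.2.** A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$. A mapping $T$ is *of class $\omega$* if, for some $L\ge1$ and all $x,y$ in its domain,
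$$\phi(Tx,Ty)\le L\,\omega(L\phi(x,y)).$$
Call a set $\Omega$ *admissible* if $\Omega=S$, or if $\dim E\ge3$ and $\Omega$ is a connected relatively open subset of $S$. A smooth norm is *$\omega$-rigid* if every mapping of class $\omega$ from an admissible set into $E$ is constant or the restriction of a scalar multiple of the identity. For $\omega(t)=t$ we say *ϕ-Lipschitz* and *rigid*.

The gauge $\omega(t)=1/\log(e+1/t)$ covers all *ϕ-Hölder* mappings on $S$ at once, that is, those with $\phi(Tx,Ty)\le L\phi(x,y)^\alpha$ for some $L,\alpha>0$. A norm which is $\omega$-rigid for this gauge is therefore rigid.

The use of Baire category for norms goes back to Klee [6] and to Fabian, Zajíček and Zizler [7]. Zamfirescu [8] proved that most convex surfaces have curvature zero almost everywhere, and we borrow from this circle of ideas the approximation by polyhedral pieces. The closest rigidity results known to us are those of Bellenot [9] and Jarosz [10], who constructed norms whose only surjective linear isometries are the trivial ones. Our mappings need not be linear, injective or isometric. Genericity results for nonexpansive mappings, such as [11], fix the norm and vary the mapping, whereas we vary the norm and treat all mappings simultaneously.

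Let $|\cdot|$ be a fixed reference norm on $E$, and let $\mathcal N(E)$ be the set of equivalent norms with the complete metric
$$d(N,N')=\sup_{x\neq0}\big|\log(N(x)/N'(x))\big|.$$
Convergence in $\mathcal N(E)$ is uniform convergence on bounded sets. We write $\Delta_N$ for the function $\Delta$ of the norm $N$. For linearly independent $a,b$, put $K(a,b)=\{sa+tb:s,t\ge0\}$.

The proofs rest on the next five lemmas.

**Lemma 1.3** ([7]; see also [12, Section II.4]). *If $\mathcal N(E)$ contains a locally uniformly convex (respectively, uniformly convex) norm, then such norms form a residual subset of $\mathcal N(E)$.*

**Lemma 1.4** ([4, Lemmas 1.6 and 1.7], [13]). *Let $E$ be reflexive, smooth and strictly convex, and let $C$ be nonempty, closed and convex. The fixed point set of a quasi-ϕ-nonexpansive self-mapping of $C$ is closed and convex. The resolvent $S_r:E\to C$ of a bifunction is well defined, $F(S_r)=EP(f)$ is closed and convex, and*
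$$\langle S_rx-S_ry,Jx-Jy\rangle\ge\langle S_rx-S_ry,JS_rx-JS_ry\rangle\ge0.$$

**Lemma 1.5.** *Let $N\in\mathcal N(E)$ be locally uniformly convex, let $K=K(a,b)$, and let $W$ be a nonempty closed bounded set disjoint from $K\cup(-K)$. For every sufficiently small $\tau>0$ there is a norm $N_0$ with the following properties.*

(a) *$N\le N_0\le(1+\tau)N$, and $N_0=N$ on $W$.*

(b) *The set $\{x\in K:N_0(x)=1\}$ is a polygonal line with consecutive vertices $z_0\in\mathbb R_+a,\ z_1,\dots,\ z_m\in\mathbb R_+b$.*

(c) *For each $i$ there is $g_i\in E^*$ with $g_i\le N_0$ on $E$ and $g_i=1$ on $[z_{i-1},z_i]$. Moreover, $g_i/(1+\tau)$ is a norming functional for $N$ at a point of $\operatorname{span}\{a,b\}$.*

**Proof.** Let $A=\{w\in K:N(w)=1\}$. For $w\in A$ choose $w^*\in E^*$ with $w^*\le N$ and $w^*(w)=1$. We claim that
$$\beta=\sup\{|w^*(x)|/N(x):w\in A,\ x\in W\}<1.$$
Otherwise, since $A$ is compact, there are $w_n\to w$ in $A$, points $x_n\in W$ and a sign $\sigma$ such that $w_n^*(\sigma x_n/N(x_n))\to1$. Since also $w_n^*(w)\to1$, we get $N(w+\sigma x_n/N(x_n))\to2$. Hence $\sigma x_n/N(x_n)\to w$. A subsequence of $\{x_n\}$ then converges to a point of $W\cap\sigma K$, which is impossible.

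Let $(1+\tau)\beta\le1$. By compactness there are $w_1,\dots,w_n\in A$ with $(1+\tau)\max_jw_j^*>1$ on $A$. Put
$$N_0=\max\{N,(1+\tau)|w_1^*|,\dots,(1+\tau)|w_n^*|\}.$$
Then (a) holds. On $K$, the norm $N_0$ is the maximum of the finitely many functionals $\pm(1+\tau)w_j^*$, which gives (b) and (c). □

In a Hilbert space $(H,|\cdot|)$, put $R_N(x,y)=4\Delta_N(x,y)/|x-y|^2$ for $x\ne y$. Call $N$ *$M$-regular* if $1/M\le R_N\le M$ everywhere. Equivalently, $N^2-|\cdot|^2/M$ and $M|\cdot|^2-N^2$ are convex. For $0<\eta\le1$, define
$$e_\eta N(x)=\min_y\{N(y)^2+|x-y|^2/\eta\},\qquad N^\eta=(e_\eta N+\eta|\cdot|^2)^{1/2}.$$
Thus $e_\eta N$ is a Moreau envelope of $N^2$. The facts below are standard; compare [14].

**Lemma 1.6.** *Let $N,N_0\in\mathcal N(H)$.*

(a) *$N^\eta$ is a $(2/\eta)$-regular norm. If $N$ is $M$-regular, then $N^\eta$ is $2M$-regular.*

(b) *The minimizer $y$ in $e_\eta N(x)$ satisfies $|x-y|^2\le\eta N(x)^2$, and $N^\eta\to N$ as $\eta\to0$.*

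(c) *If $N\le N_0\le(1+\tau)N$, then $N^\eta\le N_0^\eta\le(1+\tau)N^\eta$.*

(d) *If $N(z)=1=\langle z,g\rangle$ and $\langle\cdot,g\rangle\le N$, then $e_\eta N(z+\eta g)=1+\eta|g|^2$.*

**Proof.** The function $e_\eta N$ is convex, even and homogeneous of degree two, and $|\cdot|^2/\eta-e_\eta N$ is a supremum of affine functions. Hence $N^\eta$ is a norm with $\eta\le R_{N^\eta}\le\eta+1/\eta$.

Let $N$ be $M$-regular. Writing $e_\eta N(x)=\min_z\{N(x-z)^2+|z|^2/\eta\}$ shows that $M|\cdot|^2-e_\eta N$ is a supremum of convex functions. If $y,y'$ are the minimizers for $x,x'$, we may test at $(y+y')/2$ to obtain
$$4\Delta_{N^\eta}(x,x')\ge\frac{|y-y'|^2}{M}+\frac{|(x-y)-(x'-y')|^2}{\eta}\ge\frac{|x-x'|^2}{M+\eta}.$$
This proves (a). Part (b) follows from $N(y)^2+|x-y|^2/\eta\le N(x)^2$, and (c) is immediate. For (d), use $N(y)^2\ge1+2\langle y-z,g\rangle$. It gives $N(y)^2+|z+\eta g-y|^2/\eta\ge1+\eta|g|^2$, with equality at $y=z$. □

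The last lemma reduces rigidity to countably many open conditions on the norm. Let $E$ be separable and let $\omega$ be a gauge. Fix a countable dense set $D\subset E$ and a countable set $\Phi$ of functionals of reference norm one which separates points. Let $\mathcal W$ be the family of closed $|\cdot|$-balls with centres in $D$ and positive rational radii.

A *test* is a tuple $\xi=(a,b,W,\ell,k)$ in which $a,b\in D$ are linearly independent, $W\in\mathcal W$ is disjoint from $\pm K(a,b)$, $\ell\in\Phi$ and $k\ge1$ is an integer. There are countably many tests. For a given test, put
$$\mu_N(\theta)=\inf\{\Delta_N(u,v):u,v\in W,\ |\ell(u-v)|\ge\theta\},\qquad\inf\emptyset=\infty .$$
Let $G(\xi)$ consist of the norms $N$ for which there are a polygonal line $\Lambda$ with consecutive vertices $p_0,\dots,p_n$, and positive numbers $\delta_i,\theta_i$ $(1\le i\le n)$, such that:

(G1) $N>1/2$ on $\Lambda$, and in the reference norm $\Lambda$, $p_0$ and $p_n$ lie within $1/k$ of $K(a,b)$, $\mathbb R_+a$ and $\mathbb R_+b$, respectively;

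(G2) $\Delta_N(p_{i-1},p_i)<\delta_i$ and $k\omega(k\delta_i)<\min\{\theta_i^2,\mu_N(\theta_i)\}$ for each $i$;

(G3) $\sum_i\theta_i<1/k$.

Since $\Lambda$ is compact and $W$ is bounded, $G(\xi)$ is open in $\mathcal N(E)$.

**Lemma 1.7.** *A smooth and locally uniformly convex norm which belongs to $G(\xi)$ for every test $\xi$ is $\omega$-rigid.*

**Proof.** Denote the norm by $N=\|\cdot\|$. Let $T:\Omega\to E$ be of class $\omega$ with constant $L$, where $\Omega$ is admissible. If $x_n\to x$, then $\phi(x_n,x)\to0$, so $\Delta(Tx_n,Tx)\to0$ by (1.3). Thus $T$ is continuous. Put
$$U=\{x\in\Omega:Tx\notin\mathbb Rx\}.$$

First, we show that $\|T\cdot\|$ is locally constant on $\Omega$ and that $T$ is constant near each point of $U$. Fix $c\in\Omega$. Choose $W\in\mathcal W$ disjoint from $\mathbb Rc$, with $Tc\in\operatorname{int}W$ if $c\in U$. Choose an open ball $B\not\ni0$ around $c$ so small that:

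- $\hat B=\{\hat x:x\in B\}\subset\Omega$;
- $W$ contains no real multiple of a point of $B$;
- $T(\hat B)\subset W$ if $c\in U$.

The second requirement can be met because $W$ is closed, bounded and disjoint from $\mathbb Rc$.

Let $a,b\in D\cap B$ be linearly independent and let $\ell\in\Phi$. Then $(a,b,W,\ell,k)$ is a test for every $k$. Take corresponding $\Lambda,p_i,\delta_i,\theta_i$. The arc $K(a,b)\cap S$ is a compact subset of the relatively open set $\hat B$. By (G1) and the inequality $\|\hat x-\hat y\|\le2\|x-y\|/\|x\|$, the normalized points of $\Lambda$ lie in $\hat B$ for large $k$. Moreover, $\hat p_0\to\hat a$ and $\hat p_n\to\hat b$ as $k\to\infty$.

Let $q_i=(p_{i-1}+p_i)/2$ and $p\in\{p_{i-1},p_i\}$. By (1.2) and (1.3),
$$\phi(\hat p,\hat q_i)\le\frac{\phi(p,q_i)}{\|p\|\,\|q_i\|}\le8\delta_i .$$
For large $k\ge8L$, it follows from (G2) that
$$\phi(T\hat p,T\hat q_i)\le k\omega(k\delta_i)<\min\{\theta_i^2,\mu_N(\theta_i)\}.$$
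Hence $\big|\|T\hat p\|-\|T\hat q_i\|\big|<\theta_i$ by (1.1). If $c\in U$, both images lie in $W$, so (1.3) and the definition of $\mu_N$ give $|\ell(T\hat p-T\hat q_i)|<\theta_i$.

Summing along $\Lambda$, using (G3) and letting $k\to\infty$, we obtain $\|T\hat a\|=\|T\hat b\|$. If $c\in U$, we also obtain $\ell(T\hat a)=\ell(T\hat b)$ for every $\ell\in\Phi$, so $T\hat a=T\hat b$. The pairs $(a,b)$ under consideration are dense in $B\times B$, and the claim follows by continuity.

Next, suppose that $U=\emptyset$. Then $Tx=\lambda(x)x$, where $\lambda$ is continuous and $|\lambda|$ is constant on the connected set $\Omega$. Hence $\lambda$ is constant.

Finally, suppose that $c\in U$, and put $v=Tc\ne0$ and $\Omega'=\Omega\setminus\{\pm\hat v\}$. The set $\{x\in\Omega':Tx=v\}$ contains $c$ and is closed in $\Omega'$. It is contained in $U$, so it is also open. Thus $T=v$ on the component of $\Omega'$ containing $c$. If $\dim E\ge3$, the sphere is locally homeomorphic to a normed space of dimension at least two. Then $\Omega'$ is connected and dense in $\Omega$, and $T$ is constant.

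If $\dim E=2$, then $\Omega=S$, and $T=v$ on a closed half-circle $\Gamma$ with endpoints $\pm\hat v$. Suppose that the interior of $-\Gamma$ does not meet $U$. Then, as above, $T$ is a multiple of the identity on $-\Gamma$, which contradicts $T\hat v=T(-\hat v)=v\neq0$. So this interior contains some $c'\in U$. With $v'=Tc'$, we have $T=v'$ on the closed half-circle with endpoints $\pm\hat v'$ which contains $c'$. Any two closed half-circles meet. Hence $v'=v$, this half-circle is $-\Gamma$, and $T$ is constant. □

## 2. Main results

**Theorem 2.1.** *Let $E$ be a separable reflexive Banach space with $\dim E\ge2$, and let $\omega$ be a gauge. Then the smooth, locally uniformly convex and $\omega$-rigid norms form a residual subset of $\mathcal N(E)$. If $E$ is isomorphic to a uniformly smooth space, the same is true of the uniformly smooth, uniformly convex and $\omega$-rigid norms.*

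**Proof.** Both $E$ and $E^*$ are separable, so they admit locally uniformly convex norms by Kadec's theorem [12, Section II.2]. Passing to the dual norm is an isometry of $\mathcal N(E)$ onto $\mathcal N(E^*)$. By Lemma 1.3, the smooth and locally uniformly convex norms are residual. If $E$ is isomorphic to a uniformly smooth space, both $E$ and $E^*$ admit uniformly convex norms [15]. The same argument then shows that the uniformly smooth and uniformly convex norms are residual.

In view of Lemma 1.7, it remains to prove that $G(\xi)$ is dense for each test $\xi=(a,b,W,\ell,k)$. Let $N$ be locally uniformly convex, let $\varepsilon>0$, and put $N_1=(N^2+\varepsilon\ell^2)^{1/2}$. Then
$$\Delta_{N_1}(u,v)=\Delta_N(u,v)+\tfrac\varepsilon4\,\ell(u-v)^2,$$
so $N_1$ is locally uniformly convex. Apply Lemma 1.5 to $N_1$, $K(a,b)$ and $W$, obtaining $N_0$ and $z_0,\dots,z_m$.

Take $p_i=z_i$ and $\theta_i=1/(2km)$. Conditions (G1) and (G3) hold for $N_0$, and $\Delta_{N_0}(p_{i-1},p_i)=0$. Since $N_0=N_1$ on the convex set $W$, we have $\mu_{N_0}(\theta_i)\ge\varepsilon\theta_i^2/4>0$. Thus (G2) holds for sufficiently small $\delta_i$, and $N_0\in G(\xi)$. Taking $\varepsilon$ and then $\tau$ small makes $N_0$ as close to $N$ as we wish. □

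One might expect rigidity to require very poor moduli of convexity and smoothness. The next theorem shows that it does not.

**Theorem 2.2.** *Let $(H,|\cdot|)$ be a separable Hilbert space with $\dim H\ge2$, and let $\varepsilon>0$. Let $h:(0,2]\to(1,\infty)$ be nonincreasing, with $h(t)\to\infty$ as $t\downarrow0$. Then there is a uniformly smooth, uniformly convex and rigid norm $N$ on $H$ such that $d(N,|\cdot|)<\varepsilon$ and*
$$\frac{|x-y|^2}{4h(|x-y|)}\le\Delta_N(x,y)\le\frac{h(|x-y|)\,|x-y|^2}{4}\tag{2.1}$$
*for all distinct $x,y$ with $|x|,|y|\le1$.*

**Proof.** Replacing $h$ by $\min\{h,2+t^{-1/2}\}$, we may assume that $th(t)\to0$ as $t\downarrow0$. Then every equivalent norm satisfying (2.1) is uniformly convex and uniformly smooth.

First, we choose a complete space of norms. Let $\mathcal K_0$ consist of the norms $N$ which are $M$-regular for some $M$ and satisfy, for some $\kappa>1$,
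$$\kappa/h(|x-y|)\le R_N(x,y)\le h(|x-y|)/\kappa\qquad(x\ne y,\ |x|,|y|\le1).\tag{2.2}$$
Let $\mathcal K$ be the closure of $\mathcal K_0$ in $\mathcal N(H)$. It is complete, it contains $|\cdot|$, and its members satisfy (2.1). We use the following stability property.

(S) *If $N\in\mathcal K_0$ and $M'\ge1$, then every $M'$-regular norm $N'$ sufficiently close to $N$ belongs to $\mathcal K_0$.*

To see this, choose $s$ with $h(s)\ge\kappa M'$. For $|x-y|\le s$, regularity gives (2.2) for $N'$. For $|x-y|\ge s$ and $|x|,|y|\le1$, the ratio $R_{N'}/R_N$ tends uniformly to $1$ as $N'\to N$. Hence $N'$ satisfies (2.2) with $\sqrt\kappa$ in place of $\kappa$.

Take $\omega(t)=t$. By Baire's theorem and Lemma 1.7, it suffices to prove that $G(\xi)\cap\mathcal K$ is dense in $\mathcal K$ for each test $\xi=(a,b,W,\ell,k)$. Fix an $M$-regular norm $N\in\mathcal K_0$. The ball $W$ has positive distance from $\pm K(a,b)$. So, for some $r>0$, its closed $r$-neighbourhood $W'$ is also disjoint from these cones. For small $\tau\le1$, apply Lemma 1.5 with $W'$ to obtain $N_0$, $z_i$ and $g_i$. We identify $H^*$ with $H$.

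Next, we show that there is $c_M$, depending only on $M$, such that
$$\max_i|g_i|+\sum_{i=1}^m|z_i-z_{i-1}|+\sum_{i=1}^{m-1}|g_{i+1}-g_i|\le c_M.\tag{2.3}$$
Regularity at the pairs $(x,-x)$ gives $|\cdot|/\sqrt M\le N\le N_0\le2\sqrt M\,|\cdot|$. In particular, $|g_i|\le2\sqrt M$.

Let $P=\operatorname{span}\{a,b\}$ and let $Q$ be the orthogonal projection onto $P$. The points $z_i$ lie in cyclic order on the boundary of the unit ball of $(P,N_0)$. The points $Qg_i$ lie in cyclic order on the boundary of its polar in $P$. Perimeter is monotone on plane convex sets, so
$$\sum|z_i-z_{i-1}|\le2\pi\sqrt M,\qquad\sum|Q(g_{i+1}-g_i)|\le4\pi\sqrt M .$$
The duality mapping $J=\nabla(N^2/2)$ is $M$-Lipschitz and satisfies $\langle w-w',Jw-Jw'\rangle\ge|w-w'|^2/M$. For $w,w'\in P$ this yields
$$|Jw-Jw'|\le M|w-w'|\le M^2|Q(Jw-Jw')|.$$
Each $g_i$ belongs to $(1+\tau)J(P)$, and (2.3) follows.

Next, we show that $N'=N_0^\eta$ belongs to $G(\xi)$ for all $\eta$ below a bound independent of $\tau$. Let $\Lambda$ have the consecutive vertices
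$$z_0+\eta g_1,\quad z_1+\eta g_1,\quad z_1+\eta g_2,\quad z_2+\eta g_2,\quad\dots,\quad z_m+\eta g_m,$$
and denote them by $p_0,\dots,p_n$. Every point of $\Lambda$ has the form $z+\eta g$, where $z\in K(a,b)$, $N_0(z)=1$, $|g|\le c_M$, and $g$ is a norming functional for $N_0$ at $z$. By Lemma 1.6(d), $N'\ge1$ on $\Lambda$. So (G1) holds if $c_M\eta<1/k$.

Lemma 1.6(d) also shows that $e_\eta N_0$ is constant on $[z_{i-1},z_i]+\eta g_i$. Hence
$$\Delta_{N'}(z_{i-1}+\eta g_i,\,z_i+\eta g_i)=\tfrac\eta4|z_i-z_{i-1}|^2.$$
Since $N'$ is $(2/\eta)$-regular,
$$\Delta_{N'}(z_i+\eta g_i,\,z_i+\eta g_{i+1})\le\tfrac\eta2|g_{i+1}-g_i|^2.$$
By (2.3), we can choose $\delta_j>\Delta_{N'}(p_{j-1},p_j)$ with $\sum_j\sqrt{\delta_j}\le2c_M\sqrt\eta$.

Suppose that $\eta\sup_WN^2\le r^2$. For $x\in W$, the minimizer in $e_\eta N(x)$ then lies in $W'$, where $N_0=N$. As $N_0\ge N$ everywhere, $N'=N^\eta$ on $W$. Since $W$ is convex and $N^\eta$ is $2M$-regular, we get $\mu_{N'}(\theta)\ge\theta^2/(8M)$. Put $\theta_j=3k\sqrt{M\delta_j}$. Then
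$$k\omega(k\delta_j)=\frac{\theta_j^2}{9M}<\min\{\theta_j^2,\mu_{N'}(\theta_j)\},\qquad\sum_j\theta_j\le6kc_M\sqrt{M\eta}.$$
Thus (G2) holds, and so does (G3) when $\eta$ is small.

Finally, we fix the parameters. Choose $\eta$ so small that the preceding requirements hold, that $N^\eta$ is as close to $N$ as desired, and that $N^\eta\in\mathcal K_0$. This is possible by Lemma 1.6(a), (b) and by (S) with $M'=2M$. Now keep $\eta$ fixed and let $\tau\to0$. The norms $N'$ are $(2/\eta)$-regular and converge to $N^\eta$ by Lemma 1.6(c). By (S), they eventually belong to $\mathcal K_0$. This proves the required density. □

For $h(t)=2+\log(2/t)$, the resulting norm has modulus of convexity of power type $p$ for every $p>2$, and modulus of smoothness of power type $q$ for every $q<2$. The assumption $h(t)\to\infty$ is needed on each side of (2.1), as we now show.

**Proposition 2.3.** *A smooth norm which is 2-uniformly convex or 2-uniformly smooth is not rigid.*

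**Proof.** Fix $v\in S$. If $\Delta(x,y)\ge c\|x-y\|^2$, put $Tx=\sqrt{2c}\,\langle x,Jv\rangle v$. By (1.3),
$$\phi(Tx,Ty)=2c\langle x-y,Jv\rangle^2\le\phi(x,y).$$

If $\Delta(x,y)\le c\|x-y\|^2$, then (1.3) gives $\phi(x+tv,x)\le2\Delta(x+tv,x-tv)\le8ct^2$. Hence, for all real $t$,
$$0\le\phi(x+tv,y)=\phi(x,y)+\phi(x+tv,x)+2t\langle v,Jx-Jy\rangle\le\phi(x,y)+8ct^2+2t\langle v,Jx-Jy\rangle.$$
It follows that $\langle v,Jx-Jy\rangle^2\le8c\,\phi(x,y)$. So $Tx=(8c)^{-1/2}\langle v,Jx\rangle v$ is ϕ-nonexpansive.

In both cases $T|_S$ is odd and nonzero, and its range lies in a line. It is therefore neither constant nor a multiple of the identity. □

Together with Theorem 2.1 or Theorem 2.2, the following result answers Question 1.1.

**Theorem 2.4.** *Let $E$ be smooth, and let $C$ be $E$ or a closed ball centred at $0$. Every mapping $T:C\to E$ given by (1.4) and (1.5) is ϕ-nonexpansive. If the norm of $E$ is rigid, there are no other ϕ-nonexpansive mappings from $C$ into $E$.*

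**Proof.** First, assume (1.4) and (1.5). By (1.1), both $\rho$ and $\|\gamma\|$ are 1-Lipschitz. Let $x=ru$ and $y=sv$, with $u,v\in S$ and $r,s\ge0$.

If $\rho(r)=\rho(s)=0$, then $\phi(Tx,Ty)\le(r-s)^2\le\phi(x,y)$. If $\gamma(r)=\gamma(s)=0$, then $\rho(r)\rho(s)\le rs$ and (1.2) give
$$\phi(Tx,Ty)=(\rho(r)-\rho(s))^2+\rho(r)\rho(s)\phi(u,v)\le\phi(x,y).$$
In the remaining case, the interval between $r$ and $s$ meets both of the disjoint open sets $\{\rho\ne0\}$ and $\{\gamma\ne0\}$. So it contains a point $t$ at which both functions vanish. Then $\|Tx\|+\|Ty\|\le|r-t|+|t-s|=|r-s|$, and (1.1) gives the desired inequality.

Next, let the norm be rigid and let $T$ be ϕ-nonexpansive. For each $r>0$ not exceeding the radius of $C$, the mapping $u\mapsto T(ru)$ is ϕ-Lipschitz on $S$. Hence $T(ru)=\rho(r)u+\gamma(r)$, where at least one term vanishes. Put $\rho(0)=0$ and $\gamma(0)=T0$. For every $u\in S$,
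$$\phi(T(ru),T(su))\le(r-s)^2.\tag{2.4}$$
This gives the two inequalities in (1.5) if $\rho(r)=\rho(s)=0$ or $\gamma(r)=\gamma(s)=0$. Otherwise, after interchanging $r$ and $s$ if necessary, $\rho(r)\ne0$ and $\gamma(s)\ne0$. Choose $u$ so that $\rho(r)u$ is a negative multiple of $\gamma(s)$. Then (2.4) becomes $|\rho(r)|+\|\gamma(s)\|\le|r-s|$. Since $\rho(s)=0$ and $\gamma(r)=0$, both inequalities in (1.5) follow, for either order of $r$ and $s$. □

**Corollary 2.5.** *Let $E$ be reflexive, smooth, strictly convex and rigid, and let $C$ be $E$ or a closed ball centred at $0$. A nonempty subset of $C$ is the fixed point set of a ϕ-nonexpansive self-mapping of $C$ if and only if it is $C$, a closed ball centred at $0$, or a closed convex subset of a ray issuing from $0$.*

**Proof.** Write $T$ as in (1.4). Suppose first that $\rho(r)=r$ for some $r>0$. By (1.5), $T$ is then the identity on the ball of radius $r$. If $T$ is not the identity on $C$, there is a largest such number $r_0$. A fixed point of norm $s>r_0$ would have to equal $\gamma(s)$, whereas $\|\gamma(s)\|\le s-r_0$. So $F(T)$ is the ball of radius $r_0$.

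If there is no such $r$, every fixed point satisfies $x=\gamma(\|x\|)$. Two nonzero fixed points $x,y$ then satisfy $\phi(x,y)\le(\|x\|-\|y\|)^2$. By (1.2), $\phi(\hat x,\hat y)=0$, so $\hat x=\hat y$ by strict convexity. Thus $F(T)$ lies on a ray, and it is closed and convex by Lemma 1.4.

Conversely, the identity gives $C$, and $\rho(t)=\min\{t,r_0\}$ with $\gamma=0$ gives a ball. For a closed interval $I\subset[0,\infty)$ and $v\in S$ with $Iv\subset C$, take $\rho=0$ and $\gamma(t)=P_I(t)v$, where $P_I$ is the nearest point mapping of $\mathbb R$ onto $I$. □

**Corollary 2.6.** *Let $E$ be reflexive, smooth, strictly convex and rigid. Let $C\subset E$ be nonempty, closed and convex, and let $f$ be a bifunction on $C\times C$. If some resolvent $S_r:E\to C$ is ϕ-Lipschitz, then $EP(f)$ is a singleton, a closed ball centred at $0$, or $E$. Moreover, $\Pi_C$ is ϕ-Lipschitz on $E$ if and only if $C$ has one of these three forms, and in that case it is ϕ-nonexpansive.*

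**Proof.** For some $L\geq1$, the mapping $S_r/L$ is ϕ-nonexpansive. So $S_r$ has the form (1.4), with $\rho(0)=0$, $\rho\gamma=0$, and $\rho$ and $\|\gamma\|$ continuous.

Let $s\ne t$ belong to $Z=\{\rho=0\}$. Apply Lemma 1.4 to $x=tu$ and $y=-su$ to obtain
$$(t+s)\langle\gamma(t)-\gamma(s),Ju\rangle\ge0,\qquad\forall u\in S.$$
Hence $\gamma$ is constant on $Z$. If $Z=[0,\infty)$, then $S_r$ is constant and $EP(f)$ is a singleton. Otherwise $Z$ contains a limit of points outside $Z$, at which $\gamma$ must vanish. Then $\gamma\equiv0$, so $EP(f)=F(S_r)$ is a closed convex union of $\{0\}$ and spheres centred at $0$. It is therefore $\{0\}$, a ball or $E$.

For $f=0$ we have $S_r=\Pi_C$ and $EP(f)=C$. For the three listed kinds of sets, (1.1) shows that $\Pi_C$ is a constant, a radial retraction or the identity. Each of these is ϕ-nonexpansive by Theorem 2.4. □

**Remark 2.7.** In the spaces of Theorem QCK, every nonempty closed convex set $K$ is the fixed point set of the quasi-ϕ-nonexpansive mapping $\Pi_K$. By Theorem 2.1 and Corollary 2.5, for a typical norm on a separable space of this kind, the ϕ-nonexpansive self-mappings of $E$ have only the fixed point sets listed in that corollary. By Corollary 2.6, the generalized projection onto a half-space is then never ϕ-Lipschitz. For such norms, the prefix "quasi" in Theorem QCK is thus essential to the scope of that theorem.

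**Remark 2.8.** Suppose that $E$ is rigid, $\dim E\ge3$, and $C$ is any set with nonempty interior. By Definition 1.2, a ϕ-Lipschitz mapping $T:C\to E$ is constant or a multiple of the identity on each component of $\{x\in\operatorname{int}C:\|x\|=r\}$, for every $r>0$. We make no claim for convex domains with empty interior, nor about the existence of rigid norms on nonseparable spaces. The residual set in Theorem 2.1 depends on the gauge $\omega$.
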